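\documentclass{amsart}

\usepackage{mathtools}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Jordan level curves and eigenvalue counts]{Jordan level curves and eigenvalue counts for Kac--Murdock--Szeg\H{o} matrices\\ with a complex parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The eigenvalues of $K_n(\rho)=[\rho^{|j-l|}]_{j,l=1}^n$ are of two types. For each type and every $N\ge n$, we prove that the complex $\rho$ producing an eigenvalue of magnitude $N$ form a Jordan curve. The case $N=n$ was conjectured by Fikioris and Mavrogordatos. The Jordan property fails for every $0<N<n$, provided that the type contains at least two eigenvalues. It follows that at most two eigenvalues exceed $n$ in magnitude, whatever the value of $\rho$. We also prove that the two curves of level $n$ cross exactly $2(n-1)$ times, and that the cusps of each lie outside the other. Finally, for all $n\ge2$ and $N>1$, the maximum over $\rho\in\C$ of the number of eigenvalues of magnitude greater than $N$ is shown to differ from $\frac n\pi\arccos\frac{N^2-3}{N^2+1}$ by at most $10$.
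\end{abstract}

\maketitle

\section{Introduction}

We take up questions left open by Fikioris and Mavrogordatos \cite{FM} about the Kac--Murdock--Szeg\H{o} matrix
\begin{equation}
K_n(\rho)=\left[\rho^{|j-l|}\right]_{j,l=1}^n,\qquad \rho\in\C,\quad n\ge2 .
\end{equation}
Its background is described in \cite{F1}. Since $K_n(\rho)$ commutes with the reversal of coordinates, it preserves the spaces of skew-symmetric and of symmetric vectors. Their dimensions are $d_1=\lfloor n/2\rfloor$ and $d_2=\lceil n/2\rceil$.

\begin{definition}\cite{F1,FM}
The eigenvalues of the restrictions of $K_n(\rho)$ to these two spaces are of \emph{type 1} and \emph{type 2}, respectively. An eigenvalue $\lambda$ is \emph{extraordinary} if $|\lambda|>n$ and \emph{ordinary} otherwise. It is \emph{borderline} if $|\lambda|=n$.
\end{definition}

\begin{definition}
For $N>0$ and $k=1,2$, the \emph{level set} $L^{(k)}_{n,N}$ consists of the $\rho$ for which some type-$k$ eigenvalue has magnitude $N$. The \emph{borderline curves} are $B_n^{(k)}=L^{(k)}_{n,n}$. We write $j^{(k)}_{n,N}(\rho)$ for the number of type-$k$ eigenvalues with $|\lambda|>N$, counted with algebraic multiplicity, and put $j_{n,N}=j^{(1)}_{n,N}+j^{(2)}_{n,N}$.
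\end{definition}

To state the main theorem of \cite{FM}, let $\epsilon_k=(-1)^k$, let $U=U_{n-1}$ be the Chebyshev polynomial of the second kind, and define, with $t=\cos\mu$,
\begin{equation}\label{eq:R}
D(\mu)=U(t)=\frac{\sin n\mu}{\sin\mu},\qquad
R_1(t)=\frac{\sin\frac{(n+1)\mu}2}{\sin\frac{(n-1)\mu}2},\qquad
R_2(t)=\frac{\cos\frac{(n+1)\mu}2}{\cos\frac{(n-1)\mu}2}.
\end{equation}

\begin{proposition}\label{prop:FM}\cite[Theorem 4.1]{FM}
For $u\in\R$, the equation $h(v)=g(u)$, where
\begin{equation}\label{eq:gh}
h(v)=\sinh^2nv-n^2\sinh^2v,\qquad g(u)=n^2\sin^2u-\sin^2nu,
\end{equation}
has a unique root $v=V(u)\ge0$. The curve $B_n^{(k)}$ is the range of the function $f_n^{(k)}(u)=R_k(\cos(u+iV(u)))$, $-\pi<u\le\pi$.
\end{proposition}

This parametrization does not say how the curves divide the plane. Conjecture~4.5 of \cite{FM} asserts that they are Jordan curves, and the full count of extraordinary eigenvalues in \cite[Conditional Proposition 6.1]{FM} depends on it. On the basis of plots, the authors also expect the two curves to meet $2(n-1)$ times. Fikioris \cite{F2} later studied the cusps of these curves locally. Fikioris and Papapanos \cite{FP} extended the parametrization to all levels $N>N_{\min}(n)$, where $N_{\min}(n)$ is the largest magnitude of a critical value of $U$. They leave the conjecture open. For $N_{\min}(n)<N<n$ they observe loops numerically, and they prove that there are two self-intersections when $n$ is odd, for one of the two types \cite[Theorem 5.4]{FP}. We know of no later progress on these questions.

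We prove the following.

(i) For every $N\ge n$, the set $L^{(k)}_{n,N}$ is a Jordan curve, and $j^{(k)}_{n,N}$ equals $1$ in its exterior and $0$ elsewhere (Theorem~\ref{th:main}).

(ii) If $d_k\ge2$ and $0<N<n$, then $L^{(k)}_{n,N}$ is not a Jordan curve. If also $N>N_{\min}(n)$, it has at least $2d_k-2$ self-intersections, counted as pairs of parameter values. This is the number of cusps of $B_n^{(k)}$ (Theorem~\ref{th:below}).

(iii) The cusps of each borderline curve lie outside the other, and the two curves cross at exactly $2(n-1)$ points (Theorems~\ref{th:cusp} and~\ref{th:cross}).

(iv) For every $N>1$, the maximum of $j_{n,N}(\rho)$ over $\rho\in\C$ equals $\frac n\pi\arccos\frac{N^2-3}{N^2+1}$, up to an error of at most $10$ (Theorem~\ref{th:count}). This includes the levels between $1$ and $N_{\min}(n)$, which the parametrization of \cite{FP} does not reach.

The proof of (i) combines a formula for the product of two eigenvalues of the same type with the strict subadditivity of $V$.

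\section{Preliminaries}

The material of this section is essentially contained in \cite{F1,FM,F2}. We give short proofs because we need to keep track of multiplicities. For $0\le m\le n+1$, put
\[
y_m=\sin\left[\left(\tfrac{n+1}2-m\right)\mu\right]\quad(k=1),\qquad
y_m=\cos\left[\left(\tfrac{n+1}2-m\right)\mu\right]\quad(k=2).
\]
Then $R_k=y_0/y_1$, $y_{n+1-m}=\epsilon_ky_m$, $y_{m-1}+y_{m+1}=2ty_m$, and
\begin{equation}\label{eq:y}
y_1^2-y_0^2=\epsilon_k\sin n\mu\sin\mu,\qquad y_0^2-2ty_0y_1+y_1^2=\sin^2\mu .
\end{equation}
After removal of a common factor $1$, $\sin\mu$, $\cos(\mu/2)$ or $\sin(\mu/2)$, the functions $y_0,y_1$ become consecutive Chebyshev polynomials $P_k(t),Q_k(t)$ of one of the four kinds. Their degrees are $d_k$ and $d_k-1$, and their zeros lie in $(-1,1)$ and strictly interlace. Hence $R_k=P_k/Q_k$ increases from $-\infty$ to $+\infty$, with positive derivative, on each of the $d_k$ intervals into which its poles divide $\R$. In particular, $R_k(t)$ is real only for real $t$. Also $R_k(t)\sim2t$ as $t\to\infty$. At a finite pole we have $\sin(n-1)\mu=0$, so that $|U|=1$.

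\begin{lemma}\label{lem:spec}
For every $\rho\in\C$, the type-$k$ eigenvalues of $K_n(\rho)$, with multiplicity, are the numbers $\epsilon_kU(t)$, where $t$ runs over the $d_k$ roots of $R_k(t)=\rho$, with multiplicity. Each such eigenvalue $\lambda$ and its root $t$ satisfy
\begin{equation}\label{eq:symbol}
\lambda\,(1-2\rho t+\rho^2)=1-\rho^2 .
\end{equation}
No $\lambda$ with $|\lambda|>1$ is an eigenvalue of both types.
\end{lemma}

\begin{proof}
With $\rho=R_k(t)$ and $\lambda=\epsilon_kU(t)$, identity \eqref{eq:symbol} follows from \eqref{eq:y}. For $\rho\ne\pm1$, the matrix $(1-\rho^2)K_n(\rho)^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. If $y_0=\rho y_1$, it multiplies the vector $(y_1,\dots,y_n)$ by $1-2\rho t+\rho^2$. For all but finitely many $\rho$, the roots $t$ are distinct and different from $\pm1$, and we obtain all $d_k$ eigenvalues in this way. The leading coefficient of $P_k-\rho Q_k$ does not depend on $\rho$, so the first assertion extends to every $\rho$ by continuity.

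If $|\lambda|>1$, then $\rho\ne0$ and \eqref{eq:symbol} determines $t$. The last assertion follows because $R_1-R_2=2/U_{n-2}$ has no zeros.
\end{proof}

We also use the polynomial form of the equation $R_k(t)=\rho$ (cf.\ \cite{F1}). With $w=e^{i\mu}$, the function $y_0-\rho y_1$ is a nonzero constant multiple of $w^{-(n+1)/2}\Pi_k(w)$, where
\begin{equation}\label{eq:Pi}
\Pi_k(w)=w^n(w-\rho)+\epsilon_k(1-\rho w).
\end{equation}

The critical points of $U$ lie in $(-1,1)$, where $|U|<n$. Thus $N_{\min}(n)<n$. We set $N_{\min}(2)=0$; for $n\ge3$ one has $N_{\min}(n)\ge1$ \cite[Lemma 3.7]{FP}. For $N>N_{\min}(n)$, the lemniscate
\[
\Gamma_N=\{t\in\C:|U(t)|=N\}
\]
is an analytic Jordan curve. Any branch of $(\epsilon_kU/N)^{1/(n-1)}$ maps its exterior conformally onto the exterior of the unit circle, and extends conformally across the boundary.

\begin{lemma}\label{lem:crit}
If $t\ne\pm1$ is not a pole of $R_k$, and $\lambda=\epsilon_kU(t)$, then
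\begin{equation}\label{eq:der}
R_k'(t)=\frac{n+\lambda}{2y_1^2}.
\end{equation}
The polynomial $P_k'Q_k-P_kQ_k'$ has $2d_k-2$ zeros, all simple and nonreal. They are the roots of $\epsilon_kU(t)=-n$ other than $\pm1$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:R} gives \eqref{eq:der}. The equation $\epsilon_kU=-n$ has $n-1$ simple roots. Since $U(\pm1)=(\pm1)^{n-1}n$, exactly $2d_k-2$ of them differ from $\pm1$. This is the degree of $P_k'Q_k-P_kQ_k'$. These roots are nonreal because $R_k'>0$ on $\R$.
\end{proof}

The images of these $2d_k-2$ points under $R_k$ are nonreal, and $-n$ is a double type-$k$ eigenvalue at each of them. We call them the \emph{cusps} of $B_n^{(k)}$, in accordance with \cite[Theorem 5.2]{FM} and \cite{F2}. The real points of $B_n^{(k)}$ are $R_k(\pm1)$. With $\xi_n=(n+1)/(n-1)$,
\begin{equation}\label{eq:real}
R_1(1)=\xi_n,\qquad R_2(1)=1,\qquad \{R_1(-1),R_2(-1)\}=\{-1,-\xi_n\}.
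\end{equation}

\section{Two eigenvalues of the same type}

Two roots of $R_k(t)=\rho$ are linked by a relation that does not involve $\rho$.

\begin{lemma}\label{lem:product}
Let $\cos\mu$ and $\cos\nu$ be distinct roots of $R_k(t)=\rho$, and put $a=(\mu+\nu)/2$, $b=(\mu-\nu)/2$. Then $a,b\notin\pi\Z$ and
\begin{equation}\label{eq:product}
D(\mu)D(\nu)=D(a)^2=D(b)^2 .
\end{equation}
\end{lemma}

\begin{proof}
First, $2\sin a\sin b=\cos\nu-\cos\mu\ne0$. The product-to-sum formulas give
\[
0=y_0(\mu)y_1(\nu)-y_1(\mu)y_0(\nu)=-\sin nb\sin a-\epsilon_k\sin na\sin b,
\]
so $D(a)^2=D(b)^2$. Therefore
\[
\sin n\mu\sin n\nu=\sin^2na-\sin^2nb=D(a)^2(\sin^2a-\sin^2b)=D(a)^2\sin\mu\sin\nu .
\]
This proves \eqref{eq:product} when neither root is $\pm1$. In the remaining case, perturb $\rho$ to a nonreal value and pass to the limit.
\end{proof}

If both eigenvalues are borderline, \eqref{eq:product} forces $|D|=n$ at all four points $a$, $b$, $a+b$, $a-b$. The next lemma will exclude this. Note that $V$ is even, $\pi$-periodic, and positive off $\pi\Z$.

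\begin{lemma}\label{lem:sub}
If $x,x'\in\R\setminus\pi\Z$, then $V(x+x')<V(x)+V(x')$.
\end{lemma}

\begin{proof}
We have
\[
h(v)=\frac12\sum_{m\ge2}\frac{(n^{2m}-n^2)(2v)^{2m}}{(2m)!},
\]
so $h(v)$ and $h(v)/v^4$ increase for $v>0$. Since $g'(u)=n(n\sin2u-\sin2nu)>0$ on $(0,\pi/2)$, the function $V$ increases on $[0,\pi/2]$.

We claim that $g(u)/u^4$ strictly decreases on $(0,\pi/2]$. Direct computation gives
\[
4g(u)-ug'(u)=n^2u^2\,[\omega(u)-\omega(nu)],\qquad \omega(x)=\frac{4\sin^2x-x\sin2x}{x^2}.
\]
Here $\omega'(x)=-\phi(2x)/(2x^3)$, where
\[
\phi(z)=8-8\cos z-5z\sin z+z^2\cos z .
\]
Now $\phi(0)=\phi'(0)=0$ and $\phi''(z)=z(\sin z-z\cos z)$. The function $\sin z-z\cos z$ increases from $0$ on $[0,\pi]$, decreases on $[\pi,4]$, and is positive at $4$. Thus $\phi>0$ on $(0,4]$, and $\omega$ strictly decreases on $(0,2]$. For $x\ge2$,
\[
\omega(x)\le\frac4{x^2}+\frac1x\le\frac32<\frac{16}{\pi^2}=\omega(\pi/2).
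\]
Hence $\omega(nu)<\omega(u)$ for $0<u\le\pi/2$, which proves the claim. Consequently,
\[
\left(\frac{V(u)}u\right)^4=\frac{g(u)/u^4}{h(V(u))/V(u)^4}
\]
strictly decreases on $(0,\pi/2]$.

Let $s,s',s''$ be the distances of $x,x',x+x'$ from $\pi\Z$. Then $s,s'>0$ and $s''\le s+s'$, and we must show that $V(s'')<V(s)+V(s')$. If $s''\le\max(s,s')$, this follows from the monotonicity and positivity of $V$. Otherwise
$V(s'')\le(s+s')V(s'')/s''<V(s)+V(s')$.
\end{proof}

\begin{proposition}\label{prop:inj}
(i) $R_k$ is one-to-one on $\Gamma_n$.\\
(ii) If $|D(\mu)|=n$ and $\mu\notin\pi\Z$, then $|D(\mu/2)|<n$.
\end{proposition}

\begin{proof}
For $\mu=u+iv$ we have $|\sin n\mu|^2-n^2|\sin\mu|^2=h(v)-g(u)$. Therefore
\begin{equation}\label{eq:sign}
|D(u+iv)|-n\quad\text{and}\quad|v|-V(u)\quad\text{have the same sign.}
\end{equation}
In particular, $|D(\mu)|=n$ and $\mu\notin\pi\Z$ imply $u\notin\pi\Z$.

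(i) Suppose that distinct points $\cos\mu,\cos\nu\in\Gamma_n$ have the same image. By Lemma~\ref{lem:product}, $|D(a)|=|D(b)|=n$, and so $\re a,\re b\notin\pi\Z$. Interchanging $\mu$ and $\nu$ if necessary, we may assume that $\im a$ and $\im b$ have the same sign. Then
\[
|\im\mu|=V(\re a)+V(\re b)>V(\re\mu).
\]
By \eqref{eq:sign}, this gives $|D(\mu)|>n$, a contradiction.

(ii) We have $|v|/2=V(u)/2<V(u/2)$, and \eqref{eq:sign} applies.
\end{proof}

\section{Extraordinary eigenvalues and the level curves $L^{(k)}_{n,N}$}

\subsection{Levels $N\ge n$}

Our main theorem extends the parametrization of Proposition~\ref{prop:FM} to a conformal map of the whole exterior of $B_n^{(k)}$. The step from the boundary to the domain is the classical Darboux--Picard argument.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $k\in\{1,2\}$.

(i) For every $N\ge n$, the set $L^{(k)}_{n,N}$ is a Jordan curve surrounding the origin, analytic if $N>n$. The number $j^{(k)}_{n,N}(\rho)$ equals $1$ in the exterior of this curve, and $0$ on the curve and in its interior.

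(ii) Let $E_n^{(k)}$ be the exterior of $B_n^{(k)}$. There is a function $F_k$, analytic in a neighborhood of $\{|\eta|\ge1\}$, that maps this set one-to-one onto $E_n^{(k)}\cup B_n^{(k)}$ and has the following property: the only type-$k$ eigenvalue of $K_n(F_k(\eta))$ with $|\lambda|\ge n$ is
\[
\lambda=n\eta^{n-1}.
\]
This eigenvalue is double at the $2d_k-2$ cusps and simple otherwise. As $\eta\to\infty$, $F_k(\eta)\sim c_k\eta$ with $c_k^{n-1}=\epsilon_kn$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:spec} and Proposition~\ref{prop:inj}(i), $B_n^{(k)}=R_k(\Gamma_n)$ is a Jordan curve. Give it the orientation induced by the positive orientation of $\Gamma_n$. The only pole of $R_k$ on or outside $\Gamma_n$ is the simple pole at infinity. For $\rho\notin B_n^{(k)}$, the argument principle gives
\[
j^{(k)}_{n,n}(\rho)=1-\operatorname{wind}(B_n^{(k)},\rho).
\]
Since $K_n(0)$ is the identity, the winding number about $0$ is $1$. So the origin is an interior point, and $j^{(k)}_{n,n}$ equals $0$ in the interior and $1$ in the exterior. Every point of the curve is a limit of interior points, so $j^{(k)}_{n,n}=0$ there too, by continuity of the eigenvalues.

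It follows that $R_k$ maps $\{|U|\ge n\}$ one-to-one onto $E_n^{(k)}\cup B_n^{(k)}$. Define $F_k(\eta)=R_k(t)$, where $\eta$ is a fixed branch of $(\epsilon_kU(t)/n)^{1/(n-1)}$. Lemmas~\ref{lem:spec} and~\ref{lem:crit}, together with $U(t)\sim(2t)^{n-1}\sim R_k(t)^{n-1}$, give (ii).

For $N>n$, (ii) shows that $L^{(k)}_{n,N}$ is the conformal image under $F_k$ of the circle $|\eta|=(N/n)^{1/(n-1)}$. Its exterior is the image of the exterior of that circle. This completes the proof of (i).
\end{proof}

\begin{remark}
The map $u\mapsto\cos(u+iV(u))$ is a bijection of $(-\pi,\pi]$ onto $\Gamma_n$, so $f_n^{(k)}$ is one-to-one. This is Conjecture~4.5 of \cite{FM}. Conditional Propositions 4.6 and 6.1 of \cite{FM} therefore hold unconditionally.
\end{remark}

\subsection{Levels $N<n$}

The threshold $n$ cannot be lowered. The hypothesis $d_k\ge2$ below excludes only $n=2$ and $(n,k)=(3,1)$, where the level sets are the circles $|1\pm\rho|=N$ and the Cassini ovals $|1-\rho^2|=N$. Part (ii) settles the existence of loops, a problem raised in \cite[Section 5.3]{FP}. Its proof adapts the secant argument of Hopf and Whitney; see \cite{W}.

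\begin{theorem}\label{th:below}
Let $d_k\ge2$ and $0<N<n$.

(i) $L^{(k)}_{n,N}$ is not a Jordan curve.

(ii) If $N>N_{\min}(n)$, then the closed curve $L^{(k)}_{n,N}=R_k(\Gamma_N)$ has at least $2d_k-2$ self-intersections. That is, $R_k(t)=R_k(t')$ for at least $2d_k-2$ unordered pairs of distinct points $t,t'\in\Gamma_N$.
\end{theorem}

\begin{proof}
(i) The function $j=j^{(k)}_{n,N}$ is locally constant off $L=L^{(k)}_{n,N}$. As $\rho\to\infty$, one root of $R_k(t)=\rho$ tends to infinity and the others tend to the finite poles, where $|U|=1$.

If $1<N<n$, then $j=0$ near the origin, $j=1$ near infinity, and $j\ge2$ near a cusp. The complement of a Jordan curve is dense and has only two components, so $L$ is not such a curve.

If $N=1$, a finite pole of $R_k$ is a non-isolated point of $\{|U|=1\}$. Hence $L$ is unbounded.

If $N<1$, then $j=d_k\ge2$ at $0$ and near infinity, whereas $j\le1$ at $\rho=\pm1$, where the matrix has rank one. So $L$ has at least four real points. It is also invariant under conjugation. A nontrivial continuous involution of a Jordan curve has at most two fixed points, so $L$ is not a Jordan curve.

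(ii) Consider the symmetric polynomial
\[
T(t,t')=\frac{P_k(t)Q_k(t')-P_k(t')Q_k(t)}{t-t'}.
\]
By Lemma~\ref{lem:crit}, $T(t,t)$ has no zeros on or inside $\Gamma_N$. The curve $\Gamma_N$ meets $\R$ at two points $\pm t_0$, with $t_0>0$. The zeros and finite poles of $R_k$ satisfy $|U|=1<N$, so they lie in $(-t_0,t_0)$. Hence $R_k(-t_0)<0<R_k(t_0)$. By the monotonicity of $R_k$, the $d_k-1$ zeros of $T(t_0,\cdot)$ all lie in $(-t_0,t_0)$, and thus inside $\Gamma_N$.

Let $\tau(s)$, $0\le s\le1$, be a regular positive parametrization of $\Gamma_N$ starting at $t_0$. The function $T(\tau(s),\tau(s'))$ has no zeros on the boundary of the triangle $0\le s\le s'\le1$. The diagonal contributes $0$ to its winding number around this boundary, and each of the other sides contributes $-(d_k-1)$.

We may assume that there are finitely many zeros in the triangle. Their indices then add up to $-(2d_k-2)$. Near each zero, the function is a nonvanishing multiple of $R_k(\tau(s))-R_k(\tau(s'))$. The two arcs involved are regular by Lemma~\ref{lem:crit}, so in suitably rotated coordinates they are graphs of real functions $\varphi_1,\varphi_2$. The index is $\pm1$ if $\varphi_1-\varphi_2$ changes sign, and $0$ otherwise. Hence there are at least $2d_k-2$ zeros.
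\end{proof}

\section{Double eigenvalues and intersections of the borderline curves}

\subsection{Locations of the cusps}

We now compare the two types, using the variable
\[
\kappa=\frac{1-\rho}{1+\rho}
\]
and the elementary identities
\begin{equation}\label{eq:mod}
|1\pm\cos(u+iv)|=\cosh v\pm\cos u .
\end{equation}

\begin{lemma}\label{lem:kappa}
If $\rho$ is a cusp of either borderline curve, or lies on both curves, then $\rho\notin\R$ and $1/n<|\kappa|<n$.
\end{lemma}

\begin{proof}
Cusps are nonreal, and so are common points, by \eqref{eq:real}. Thus the borderline eigenvalue in question comes from some $\mu=u+iv$ with $v>0$. Since $\kappa=(y_1-y_0)/(y_1+y_0)$, \eqref{eq:y} gives
\begin{equation}\label{eq:lk}
\lambda\kappa^{\pm1}=\frac{(y_1\mp y_0)^2}{\sin^2\mu}=\frac{1\mp\epsilon_k\cos n\mu}{1\pm\cos\mu}.
\end{equation}

At a cusp, $\epsilon_k\sin n\mu=-n\sin\mu$. Taking imaginary parts, we get $\epsilon_k\cos nu=-\vartheta\cos u$, where $\vartheta=n\sinh v/\sinh nv$. By \eqref{eq:mod},
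\[
n|\kappa|^{\pm1}=\frac{\cosh nv\pm\vartheta\cos u}{\cosh v\pm\cos u}.
\]
Because $\tanh nv<n\tanh v$, we have
\[
0<1-\vartheta<1-\frac{\cosh v}{\cosh nv}<\cosh nv-\cosh v .
\]
So $n|\kappa|^{\pm1}>1$ for both signs.

At a common point, use the type-1 eigenvalue. Then \eqref{eq:lk} gives $\lambda/\kappa=D(\mu/2)^2$, and Proposition~\ref{prop:inj}(ii) yields $|\kappa|>1/n$. The map $\rho\mapsto-\rho$ preserves or interchanges the two curves \cite[Lemma 2.2]{FM} and replaces $\kappa$ by $1/\kappa$. Hence also $|\kappa|<n$.
\end{proof}

\begin{theorem}\label{th:cusp}
If $-n$ is a type-$k$ eigenvalue of $K_n(\rho)$, then $K_n(\rho)$ has an extraordinary eigenvalue of the other type. In particular, every cusp of $B_n^{(k)}$ lies in $E_n^{(3-k)}$.
\end{theorem}

\begin{proof}
If $\rho$ is not a cusp of $B_n^{(k)}$, then $\rho=\pm\xi_n$, by Lemma~\ref{lem:crit}, \eqref{eq:real}, and the positive semidefiniteness of $K_n(\pm1)$. The matrix is then real symmetric, and its Rayleigh quotient at the vector $((\pm1)^m)_{m=1}^n$ exceeds $n$. So it has an extraordinary eigenvalue, which is not of type $k$ by Theorem~\ref{th:main}.

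Now let $\rho$ be a cusp of $B_n^{(k)}$. By Lemma~\ref{lem:kappa}, the numbers $\alpha_1=\kappa/n$ and $\alpha_2=1/(\kappa n)$ lie in the open unit disk. In a neighborhood of $|x|\le1$ define, with principal square roots,
\begin{gather*}
H(x)=(1+\alpha_1x)^{-1/2}(1+\alpha_2x)^{-1/2},\\
t(x)=\frac{1+\rho^2+(1-\rho^2)x/n}{2\rho},\qquad w(x)=t(x)-\frac{1-\rho^2}{2\rho H(x)} .
\end{gather*}
Then $t^2-1=(1-\rho^2)^2/(2\rho H)^2\ne0$. It follows that $w+1/w=2t$, $w(0)=\rho$, $w'/w=-H/n$, and
\[
(w-\rho)(1-\rho w)=w(1-2\rho t+\rho^2)=-w(1-\rho^2)x/n .
\]
Therefore
\[
\Phi(x)=w^n\frac{w-\rho}{1-\rho w}
\]
is analytic on the closed disk, and its only zero there is a simple one at $0$. Moreover,
\begin{equation}\label{eq:Phi}
\frac{\Phi'}{\Phi}=\left(n+\frac{w(1-\rho^2)}{(w-\rho)(1-\rho w)}\right)\frac{w'}w=\frac{1-x}x\,H(x).
\end{equation}
By \eqref{eq:symbol} and \eqref{eq:Pi}, for $0<|x|\le1$ the number $-n/x$ is a type-$l$ eigenvalue iff $\Phi(x)=-\epsilon_l$. Thus $\Phi(1)=-\epsilon_k$, and we must show that $\Phi$ takes the value $-\Phi(1)$ in the open disk.

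By \eqref{eq:Phi},
\[
\frac d{d\theta}\log|\Phi(e^{i\theta})|=2\sin\frac\theta2\,|H(e^{i\theta})|\cos\beta(\theta),\qquad
\beta(\theta)=\frac\theta2+\arg H(e^{i\theta}).
\]
We have $|\beta(0)|<\pi/2$, $\beta(2\pi)=\beta(0)+\pi$, and
\[
\beta'(\theta)=\frac14\sum_{m=1}^2\re\frac{1-\alpha_me^{i\theta}}{1+\alpha_me^{i\theta}}>0 .
\]
So on $[0,2\pi]$ the function $\log|\Phi(e^{i\theta})|$ first strictly increases and then strictly decreases. It vanishes at both ends. Hence $|\Phi|>1$ on the unit circle, except at $x=1$. The image of the circle therefore misses the segment from $0$ to $-\Phi(1)$. By the argument principle, $\Phi$ takes these two values equally often in the disk, namely once.
\end{proof}

From now on, label all eigenvalues so that $|\lambda_1(\rho)|\ge\dots\ge|\lambda_n(\rho)|$.

\begin{corollary}\label{cor:third}
For $n\ge3$ and all $\rho\in\C$, we have $|\lambda_3(\rho)|\le n$. Equality holds at exactly $2n-4$ points, the cusps of the two borderline curves.
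\end{corollary}

\begin{proof}
If $|\lambda_3|\ge n$, then two eigenvalues of the same type, counted with multiplicity, have magnitude at least $n$. By Theorem~\ref{th:main}(ii), $\rho$ is a cusp. At a cusp, Theorem~\ref{th:cusp} gives $|\lambda_1|>n=|\lambda_2|=|\lambda_3|$. The same two theorems show that the $(2d_1-2)+(2d_2-2)$ cusps are distinct.
\end{proof}

\subsection{The number of intersections}

We will show that the sign of a crossing is determined by the phases of its two borderline eigenvalues. A winding number then counts the crossings without cancellation.

\begin{theorem}\label{th:cross}
For every $n\ge2$, the curves $B_n^{(1)}$ and $B_n^{(2)}$ have exactly $2(n-1)$ common points. At each of them, both curves are smooth and cross transversally.
\end{theorem}

\begin{proof}
Let $\rho$ be a common point, and let $ne^{i\theta_k}$ be its type-$k$ borderline eigenvalue. By Theorem~\ref{th:cusp} we may take $\theta_k\in(-\pi,\pi)$. By Lemma~\ref{lem:spec}, $\theta_1\ne\theta_2$. Since $R_k'$ and $U'$ do not vanish at the corresponding roots, each of the two eigenvalues $\lambda$ is locally a conformal function of $\rho$.

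Put $s=1/\lambda$, $p=2\rho/(1-\rho^2)$ and $q=(1+\rho^2)/(1-\rho^2)$, and let a dot denote $\rho\,d/d\rho$. Then $q^2-p^2=1$, $\dot q=p^2$ and $\dot p=pq$. Equation \eqref{eq:symbol} reads $s=q-pt$, while \eqref{eq:y} and \eqref{eq:der} give $\dot t=p(1-t^2)/(1+ns)$. Thus
\[
\dot s=qs-1+\frac{1-2qs+s^2}{1+ns}=s\,\frac{(nq+1)s-(q+n)}{1+ns}.
\]
With $Z=n^2+2nq+1$, the value of $\dot\lambda/\lambda$ at $\lambda=ne^{i\theta_k}$ is therefore
\[
G_k=q+n-\frac Z{\lambda+n}=\frac{n^2-1+iZ\tan(\theta_k/2)}{2n}.
\]
Since $2q=\kappa+1/\kappa$, Lemma~\ref{lem:kappa} gives $2|q|<n+1/n$, and so $\re Z>0$.

Parametrize $B_n^{(k)}$ locally as $\gamma_k(\theta_k)$, so that $\gamma_k'=i\rho/G_k$. The Jacobian of the map $(\theta_1,\theta_2)\mapsto\gamma_1(\theta_1)-\gamma_2(\theta_2)$ is a positive multiple of
\begin{equation}\label{eq:jac}
\im(\overline{G_1}G_2)=\frac{n^2-1}{4n^2}\left(\tan\frac{\theta_2}2-\tan\frac{\theta_1}2\right)\re Z .
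\end{equation}
Hence the crossing is transversal, and its index is the sign of $\theta_2-\theta_1$.

For $|x_1|,|x_2|\ge1$, define the single-valued analytic function
\[
S(x_1,x_2)=\prod_{\eta_1^{n-1}=x_1}\ \prod_{\eta_2^{n-1}=x_2}\bigl(F_1(\eta_1)-F_2(\eta_2)\bigr).
\]
Consider $S(e^{i\theta_1},e^{i\theta_2})$ on the square $[-\pi,\pi]^2$. Each common point corresponds to exactly one zero of one factor, and this zero is not on the boundary or on the diagonal $\theta_1=\theta_2$. Along a side of the square, the change of $\arg S$ is $\pm2\pi$ times a sum of winding numbers of one borderline curve. They are taken about points at which $-n$ is an eigenvalue of the other type, so they vanish by Theorem~\ref{th:cusp}.

On the diagonal, $S(x,x)\ne0$ for all $|x|\ge1$, by Lemma~\ref{lem:spec}. In each of its $(n-1)^2$ factors we have $(c_1\eta_1/c_2\eta_2)^{n-1}=-1$. So the leading terms do not cancel, and the factor has exact order $|x|^{1/(n-1)}$ at infinity. Thus $S(x,x)$ has a pole of order $n-1$ at infinity, and its winding number along $|x|=1$ is $n-1$.

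The indices of the zeros therefore add up to $n-1$ in the triangle $\theta_2>\theta_1$, and to $-(n-1)$ in the triangle $\theta_2<\theta_1$. By \eqref{eq:jac}, each triangle accounts for exactly $n-1$ common points.
\end{proof}

As in \cite[Fig.~1]{FM}, label each region between the curves by $[j^{(1)}_{n,n},j^{(2)}_{n,n}]$. We can now count the regions for every $n$.

\begin{corollary}
The complement of $B_n^{(1)}\cup B_n^{(2)}$ has $2n$ components. One is labeled $[0,0]$, one is labeled $[1,1]$, and each of the labels $[1,0]$ and $[0,1]$ occurs $n-1$ times.
\end{corollary}

\begin{proof}
We work on the Riemann sphere. Each side of either curve is divided into $n$ Jordan domains by $n-1$ disjoint crosscuts, which are arcs of the other curve. So it suffices to show that the component $\Omega$ containing infinity is the only one labeled $[1,1]$.

The boundary of $\Omega$ consists of $m\le n-1$ crosscuts of $E_n^{(1)}$, alternating with $m$ arcs of $B_n^{(1)}$. Let $\Lambda_k(\rho)\sim\epsilon_k\rho^{n-1}$ be the type-$k$ extraordinary eigenvalue. The trace is $n$ and the other eigenvalues are bounded, so $\Lambda_1+\Lambda_2=O(1)$. Hence the harmonic function $\log|\Lambda_1/\Lambda_2|$ on $\Omega$ vanishes to order at least $n-1$ at infinity. It is positive on the crosscuts and negative on the other arcs.

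Map $\Omega$ conformally onto the unit disk, sending infinity to $0$. The boundary values change sign $2m$ times and are orthogonal to all trigonometric polynomials of degree less than $n-1$. As in the Sturm--Hurwitz theorem, some trigonometric polynomial of degree $m$ has the same signs. This forces $m=n-1$.

Thus every crosscut of $E_n^{(1)}$ borders $\Omega$. Every component labeled $[1,1]$ borders such a crosscut, and only one side of a crosscut carries that label. So $\Omega$ is the only such component.
\end{proof}

\section{Ordinary eigenvalues}

By Theorem~\ref{th:main}, the maximum of $j_{n,N}(\rho)$ over $\rho$ is $2$ when $N\ge n$. We now determine this maximum, up to a bounded error, for every $N>1$. Put
\begin{equation}\label{eq:Theta}
\Theta=\Theta(N)=\arccos\frac{N^2-3}{N^2+1}\in(0,\pi),\qquad\text{so that}\quad\sin^2\frac\Theta2=\frac2{N^2+1}.
\end{equation}
Let $\rho\ne0,\pm1$ and $c=(\rho+1/\rho)/2$. By \eqref{eq:symbol}, an eigenvalue satisfies $|\lambda|>N$ iff its root $t$ lies in the interior of the disk
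\begin{equation}\label{eq:disk}
\Delta(c)=\left\{t:|t-c|\le|c^2-1|^{1/2}/N\right\}.
\end{equation}
For $t=\cos(u+iv)$ with $0\le u\le\pi$, write $u=u(t)$. By \eqref{eq:mod},
\begin{equation}\label{eq:u}
\cos u(t)=\tfrac12(|t+1|-|t-1|).
\end{equation}
We show that the numbers $u(t)$ attached to the roots are almost equally spaced, and then bound the oscillation of $u$ on $\Delta(c)$.

\subsection{Distribution of the roots}

The next lemma is a case of the classical fact that the zeros of a polynomial with few terms are equidistributed in angle; see, e.g., \cite{H}.

\begin{lemma}\label{lem:sector}
Let $\rho\in\C$ and $0\le u_1\le u_2\le\pi$. Among the $n$ roots of $R_1(t)=\rho$ and $R_2(t)=\rho$, at most $(n+1)(u_2-u_1)/\pi+6$ satisfy $u_1\le u(t)\le u_2$. If $u_1>0$ and $u_2<\pi$, at least $(n+1)(u_2-u_1)/\pi-6$ do so.
\end{lemma}

\begin{proof}
On a ray from the origin, $\im\Pi_k(re^{i\theta})$ is a real polynomial in $r$ with at most three terms. By Descartes' rule, it vanishes identically or has at most two positive zeros. If the ray contains no zero of $\Pi_k$, the net change of $\arg\Pi_k$ along it is therefore at most $3\pi$ in magnitude. By the argument principle, the number of zeros of $\Pi_k$ in the sector $u_1\le\arg w\le u_2$ differs from $(n+1)(u_2-u_1)/(2\pi)$ by at most $3$. If zeros lie on the sides, enlarge the sector slightly and pass to the limit.

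By \eqref{eq:Pi}, each root $t$ yields a zero $w$ with $w+1/w=2t$ and $\arg w=u(t)$, of at least the same multiplicity. For $0<u<\pi$, this correspondence is a bijection that preserves multiplicities. Adding the counts for $k=1,2$ proves the lemma.
\end{proof}

\subsection{An extremal property of the disks $\Delta(c)$}

\begin{lemma}\label{lem:osc}
For $N>1$, $c\in\C$ and $t,t'\in\Delta(c)$, we have $|u(t)-u(t')|\le\Theta$.
\end{lemma}

\begin{proof}
Put $\delta=1/N^2$, so that $\cos\Theta=(1-3\delta)/(1+\delta)$. The radius $r$ of $\Delta(c)$ satisfies $r^2=\delta|c-1||c+1|$. The cases $c=\pm1$ are trivial, so assume $c\ne\pm1$. The function $u$ is continuous on $\C$ and harmonic off the rays $[1,\infty)$ and $(-\infty,-1]$. It is nonnegative and vanishes on the first ray, so it is subharmonic off the second. In Steps 1 and 2 we show that $u\le\Theta$ on every $\Delta(c)$ that meets $[1,\infty)$.

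\smallskip
\emph{Step 1: $1\in\Delta(c)$.} For $t\in\Delta(c)$, put $X=(c-1)/(c+1)$ and $Y=(c-t)/(c+1)$. Then $|X|\le\delta$ and $|Y|^2\le\delta|X|\le\delta^2$. Also
\[
\frac{1+t}2=\frac{1-Y}{1-X},\qquad \cos u(t)=\frac{|1-Y|-|Y-X|}{|1-X|}.
\]
If $\delta\le1/3$, the last numerator is at least $1-3\delta\ge0$ and the denominator is at most $1+\delta$, as required.

Let $\delta>1/3$. For $|X|,|Y|<1$, the point $t$ defined by the first formula avoids $(-\infty,-1]$. So $u(t)$ is subharmonic in each of $X$ and $Y$, and it suffices to treat $X=\delta e^{\pm2i\alpha}$ and $Y=\delta e^{\pm2i\beta}$, with $\alpha,\beta\in[0,\pi/2]$ and independent signs. Then
\[
|Y-X|\le2\delta\sin(\alpha+\beta),\qquad |1-X|^2=(1+\delta)^2-4\delta\cos^2\alpha\ge(1+\delta)^2\sin^2\alpha,
\]
and likewise for $|1-Y|$. With $A=2\delta\cos\beta-3\delta+1$, we obtain
\begin{equation}\label{eq:step1}
|Y-X|-\frac{3\delta-1}{1+\delta}|1-X|\le A\sin\alpha+2\delta\sin\beta\cos\alpha .
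\end{equation}
We need the right-hand side to be at most $|1-Y|$. If $A\le0$, it is at most $2\delta\sin\beta\le|1-Y|$. If $A>0$, then
\[
|1-Y|^2-A^2-4\delta^2\sin^2\beta=4\delta(1-\cos\beta)(2-3\delta+\cos\beta)\ge0,
\]
because $2-3\delta+\cos\beta\ge A$. The Cauchy--Schwarz inequality applied to \eqref{eq:step1} completes this step.

\smallskip
\emph{Step 2: $\Delta(c)$ meets $(1,\infty)$ and does not contain $1$.} Now $\re c>1$ and $|c-1|>\delta|c+1|$. Seen from $x\in[-1,1]$, the disk subtends the angle $2\arcsin(r/|c-x|)$, and this angle contains the positive real direction. So for $t\in\Delta(c)$,
\[
1-\cos\arg(t-x)\le\frac{2r^2}{|c-x|^2}.
\]
By \eqref{eq:u}, $\cos u(t)=\frac12\int_{-1}^1\cos\arg(t-x)\,dx$. Let $\psi$ be the angle subtended by $[-1,1]$ at $c$, so that $|c^2-1|\sin\psi=2|\im c|$. Using $\psi\le2\tan(\psi/2)$, and reading $\psi/\sin\psi$ as $1$ when $\psi=0$, we get
\[
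1-\cos u(t)\le r^2\int_{-1}^1\frac{dx}{|c-x|^2}=\frac{2\delta\psi}{\sin\psi}\le\frac{4\delta}{1+\cos\psi}.
\]
Since $|c+1|^2-|c-1|^2>4$, the law of cosines gives $\cos\psi>|c-1|/|c+1|>\delta$. Hence $1-\cos u(t)\le4\delta/(1+\delta)=1-\cos\Theta$.

\smallskip
\emph{Step 3: arbitrary $c$.} The oscillation of $u$ on $\Delta(c)$ is
\[
W(c)=\max_{|s|,|s'|\le1/N}\left[u\bigl(c+s\sqrt{c^2-1}\bigr)-u\bigl(c+s'\sqrt{c^2-1}\bigr)\right].
\]
It is bounded and continuous on $\C$. By Steps 1 and 2 and the symmetry $u(-t)=\pi-u(t)$, we have $W(c)\le\Theta$ whenever $\Delta(c)$ meets either ray. On the remaining open set, $W$ is locally a continuous supremum of harmonic functions, and so is subharmonic. Thus $\max(W,\Theta)$ is bounded and subharmonic on $\C$, hence constant. Its value at $c=1$ is $\Theta$.
\end{proof}

\subsection{The largest number of eigenvalues above a given level}

The two lemmas give a bound valid for all $\rho$. It is attained, up to a bounded error, at an explicit point of the unit circle. We have not tried to optimize the constants $7$ and $10$.

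\begin{theorem}\label{th:count}
Let $n\ge2$ and $N>1$. Then
\[
j_{n,N}(\rho)<\frac{n\Theta(N)}\pi+7\quad\text{for all }\rho\in\C,\qquad
j_{n,N}\!\left(\frac{N+i}{N-i}\right)\ge\frac{n\Theta(N)}\pi-10 .
\]
\end{theorem}

\begin{proof}
For $\rho=0,\pm1$, we have $j_{n,N}(\rho)\le1$. For all other $\rho$, \eqref{eq:disk} and Lemmas~\ref{lem:sector} and~\ref{lem:osc} give $j_{n,N}(\rho)\le(n+1)\Theta/\pi+6$. This proves the upper bound.

For the lower bound, we may assume that $n\Theta/\pi>10$. Since $\Theta\le\pi\sin(\Theta/2)<\pi\sqrt2/N$, this implies $N<n/7$. For $\rho=(N+i)/(N-i)$, the disk \eqref{eq:disk} has center $(N^2-1)/(N^2+1)$ and radius $2/(N^2+1)$. So the segment $[\cos\Theta,1]$ is one of its diameters. By Lemma~\ref{lem:sector}, at least
\[
\frac{n+1}\pi\left(\Theta-\frac{4\pi}n\right)-6\ge\frac{n\Theta}\pi-10
\]
roots $t=\cos\mu$, $\mu=u+iv$, satisfy $2\pi/n\le u\le\Theta-2\pi/n$. We show that each of them gives an eigenvalue with $|\lambda|>N$.

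Suppose instead that $|\lambda|=|D(\mu)|\le N$. We have $N^2\sin^2u\le4N^2\sin^2(\Theta/2)<8$ and $n|\sinh v|\le|\sinh nv|$. Therefore
\[
\sinh^2nv\le|\sin n\mu|^2\le N^2(\sin^2u+\sinh^2v)\le8+\frac{\sinh^2nv}{49}.
\]
Hence $|\sinh nv|<3$ and $|v|<2/n$. Now
\[
\frac{1-t}{t-\cos\Theta}=\frac{\sin^2\frac\mu2}{\sin\frac{\Theta+\mu}2\,\sin\frac{\Theta-\mu}2}.
\]
Each of the four sine factors has the form $\sin(x+iy)$ with $\pi/n\le x\le\pi-\pi/n$ and $|y|<1/n$. Its argument has magnitude $\arctan(|\cot x|\tanh|y|)<1/\pi$. As $4/\pi<\pi/2$, the quotient has positive real part. This means that $t$ lies in the open disk with diameter $[\cos\Theta,1]$. Then $|\lambda|>N$, a contradiction.
\end{proof}

Inverting \eqref{eq:Theta} gives a counterpart of Corollary~\ref{cor:third} for the later eigenvalues.

\begin{corollary}
Let $M_{n,m}=\sup_{\rho\in\C}|\lambda_m(\rho)|$ and $\Psi(x)=\sqrt{1+2\cot^2(\pi x/2)}$. For $8\le m<n-10$,
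\[
\Psi\!\left(\frac{m+10}n\right)\le M_{n,m}\le\Psi\!\left(\frac{m-7}n\right).
\]
In particular, $M_{n,m}\to\Psi(x)$ if $n\to\infty$ and $m/n\to x\in(0,1)$. If $m\to\infty$ and $m/n\to0$, then $M_{n,m}\sim2\sqrt2\,n/(\pi m)$.
\end{corollary}

\begin{proof}
By \eqref{eq:Theta}, $\Theta(\Psi(x))=\pi x$ for $0<x<1$. For $N=\Psi((m-7)/n)$, Theorem~\ref{th:count} gives $j_{n,N}(\rho)<m$ for every $\rho$. For $N=\Psi((m+10)/n)$, it gives $j_{n,N}(\rho)\ge m$ for some $\rho$. These are the two inequalities, and the limits follow from them.
\end{proof}

\end{document}
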